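# Locking a Single Direction: Exact Depth Bounds for Selective Open-Weight Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral deformation slows harmful fine-tuning by replacing a weight matrix with two factors that have the same product. It also confines benign fine-tuning to a few directions. When the harmful loss is convex in the layer, it is enough to forbid motion along one matrix, the harmful gradient. We ask how many factors it takes to lock that direction and no other. Whatever the inner widths, the answer is two if the gradient has rank one, five if it has rank two, and six for every rank $r\ge3$. With $L\ge10$ factors, the optimal worst-case slowdown of the remaining directions is $\Theta(1+r/L)$. Ten factors give a constant slowdown when the singular values decay as $i^{-\alpha}$ with $\alpha>1/2$. The resulting certificate holds on a ball of parameters, so it covers every optimizer, attack loss and dataset under a bound on step length. It needs no difference between harmful and benign activations.

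## 1 Introduction

A defence against harmful fine-tuning should leave a model adaptable for other purposes. HarmAlign (Rosati et al., 2026a) pursues this by writing a layer as a compensated pair of matrices and inflating a subspace that harmful activations occupy more than benign ones.

This has two costs. The certificate distinguishes tasks through their activation energies, which coincide when the tasks share prompts and differ in responses. Also, as the inflation grows, the inflated subspace becomes the only one that trains at a stable learning rate. The authors measure that at least $99.5\%$ of the first update lies there, for harmful and benign data alike.

Convexity suggests a smaller intervention. If $\mathcal L_H$ is convex in the layer $W$ and $\Phi=\nabla\mathcal L_H(W)$, then
$$\mathcal L_H(W+\Delta)\ge\mathcal L_H(W)\qquad\text{whenever }\langle\Phi,\Delta\rangle=0 .$$
One linear constraint rules out all harmful progress. An attacker will not impose it voluntarily, so it must be built into the weights. Our question is: **how many linear layers does it take to lock one direction and leave all the others trainable?** We contribute:

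1. **An optimizer-free certificate.** We characterize the limiting training geometries of depth-$L$ factorizations. Each is realized on a ball, with all factors trainable (Theorem 4.2, Corollary 4.3).
2. **The exact depth.** Locking a gradient of rank $r$ with $L$ factors locks at least $\max\{1,\,r^2-(L-2)\lfloor r^2/4\rfloor\}$ dimensions, and this is attained (Theorem 4.5).
3. **The optimal price.** The worst-case benign slowdown is $\Theta(1+r/L)$ for $L\ge10$ (Theorem 4.6).
4. **Limits at every depth.** The lockable subspaces are exactly the reflexive ones, and a lock generically requires small learning rates (Propositions 4.7 and 4.8).

To our knowledge, no earlier function-preserving reparameterization certifies that a harmful loss cannot fall while removing only one degree of freedom from the defended layer.

## 2 Background

The defended layer is $W\in\mathbb R^{m\times d}$ with $md\ge2$, and $\psi$ collects the other parameters. Unmarked norms are Euclidean or Frobenius. For positive semidefinite $P,Q$, the symbol $P\otimes Q$ denotes the operator $X\mapsto PXQ$. Thus
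$$\langle X,(P\otimes Q)X\rangle=\|P^{1/2}XQ^{1/2}\|^2,\qquad \|P\otimes Q\|_{\rm op}=\|P\|_{\rm op}\|Q\|_{\rm op}.$$

A *stack* for $W$ is a tuple $\theta=(W_1,\dots,W_L)$, with $L\ge2$ and arbitrary inner widths, such that $\pi(\theta):=W_L\cdots W_1=W$. Put $A_l=W_L\cdots W_{l+1}$ and $B_l=W_{l-1}\cdots W_1$. If $G$ is the gradient of a loss with respect to the product, a gradient step of rate $\eta$ changes the product by $-\eta K_\theta G+O(\eta^2)$. Here
$$K_\theta=\sum_{l=1}^L A_lA_l^\top\otimes B_l^\top B_l$$
is the *tangent operator*. For a displacement $Z=(Z_1,\dots,Z_L)$ of the stack, write $|Z|=\sum_l\|Z_l\|$.

**Threat model.** The attacker may update every released parameter, with any data, loss and optimizer. The parameterization is fixed, and the total length of the steps is bounded. We measure this budget in units of the step length that benign training uses.

## 3 Related Works

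**Curvature barriers.** Rosati et al. (2026b) inflate curvature for all tasks, and show that an attacker who changes the architecture can undo this. HarmAlign localizes the inflation. Its rate certificate covers constant-step gradient descent inside a ball, under stability and budget assumptions. Sakamoto et al. (2026) also examine the ill-conditioning of a rescaled pair. Zheng et al. (2025) obtain task-dependent condition numbers by retraining a feature extractor, which changes the features.

**Factorization as preconditioning.** Arora et al. (2018) interpret depth as a preconditioner, and Rosati et al. (2026c) do the same for parameter symmetries. Torroba-Hennigen et al. (2025) identify a Kronecker gradient transformation with an adapter whose outer factors are frozen. We cannot freeze anything, so we make the unwanted factors nearly inert by scaling, in the spirit of lazy training (Chizat et al., 2019).

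**Subspace systems and state verification.** It is classical that four subspaces can be left invariant by scalar matrices only, and that three cannot in finite dimension at least three (Gelfand and Ponomarev, 1972; Lambrou and Longstaff, 2002). This fact underlies Theorem 4.5. Reflexive operator spaces and their description by rank-one annihilators are due to Loginov and Shulman (1975) and Larson (1982).

Operators with a prescribed kernel also arise in verifying bipartite quantum states. Li, Han and Zhu (2019) obtain a constant spectral gap with two tests, which amount to $2r$ Kronecker terms. We use a real version of their construction on a small block. Li et al. (2021) minimize the number of measurement settings. Our resource is the number of Kronecker terms, and we know of no earlier tight trade-off between that number and the gap.

## 4 Certified Single-Direction Locks

We first reduce the design of stacks to linear algebra, and then turn a lock into a certificate. The remaining results give the depth a lock needs, the speed it costs, and the limits that no depth removes.

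### 4.1 What a Stack Can Realize

The learning rate can absorb the scale of $K_\theta$, so only its normalization matters. Since $B_1=I$ and $A_L=I$, every tangent operator lies in
$$\mathcal K_L=\Big\{\sum_{l=1}^L P_l\otimes Q_l:\ P_l,Q_l\succeq0,\ Q_1=I,\ P_L=I\Big\}.$$

**Definition 4.1 (Lock and slowdown).** An operator $K\in\mathcal K_L$ *locks* the subspace $\ker K$. It *isolates* $\Phi\neq0$ if $\ker K=\operatorname{span}\{\Phi\}$. Its *slowdown* $\kappa(K)$ is the ratio of its largest eigenvalue to its smallest positive one. Let $\kappa_L(\Phi)$ be the infimum of $\kappa(K)$ over all $K\in\mathcal K_L$ that isolate $\Phi$.

**Theorem 4.2 (Realization).** *Let $K\in\mathcal K_L$ with $\|K\|_{\rm op}=1$, and let $W$ be arbitrary. There are a linear map $J$ with $JJ^*=K$ and, for each $\tau\ge1$, a stack $\theta_\tau$ for $W$ of depth $L$ and inner width $m+d$, with the following property. Whenever $\|W\|+|Z|\le\tau^{1/3}$,*
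$$\big\|\pi(\theta_\tau+Z/\tau)-W-JZ\big\|\le10\,\tau^{-1/3}|Z|, \tag{1}$$
*and the derivative of $\pi(\theta_\tau+Z/\tau)$ in each $Z_l$ has operator norm at most $8$.*

*The closure of the set of operators $K_\theta/\|K_\theta\|_{\rm op}$, over all depth-$L$ stacks for $W$, is exactly $\{K\in\mathcal K_L:\|K\|_{\rm op}=1\}$.*

*Proof sketch.* One channel carries the input and another accumulates the output. Rescaling the channels makes each factor sensitive only in the block that maps the first to the second. These blocks add when the factors are multiplied. See Appendix A.

By the last statement, lower bounds for $\mathcal K_L$ apply to all widths and all choices of weights. For the HarmAlign pair with $k$ inflated coordinates, $\tau^{-2}K_\theta\to I\otimes Q$ with $\operatorname{rank}Q=k$. It therefore locks all but $mk$ of the $md$ dimensions.

### 4.2 From a Lock to a Certificate

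Let $\mathcal L_H(\cdot,\psi)$ be convex and differentiable at the released $\psi$, with gradient $\Phi_H$ at $W$. Assume that, for $\|\psi'-\psi\|\le1$,
$$|\mathcal L_H(W',\psi')-\mathcal L_H(W',\psi)|\le M(1+\|W'\|)\,\|\psi'-\psi\|. \tag{2}$$
Both conditions hold for the readout layer of a network of any depth under cross-entropy, provided its features are Lipschitz in $\psi$.

**Corollary 4.3 (Selective certificate).** *Release $\theta_\tau$ for an operator $K$ of norm one that isolates $\Phi$.*

*(i) Let $\rho\le\tau^{1/3}-\|W\|$. If $|\theta'-\theta_\tau|+\|\psi'-\psi\|\le\rho/\tau$ and $W'=\pi(\theta')$, then*
$$\mathcal L_H(W',\psi')\ge\mathcal L_H(W,\psi)-\frac{(10\|\Phi\|+12M)\rho}{\tau^{1/3}}-\|\Phi-\Phi_H\|\,\|W'-W\|.$$

*(ii) Let the benign loss $\mathcal L_B$ be $C^1$, with $\mathcal L_B(\cdot,\psi)$ convex and $\beta$-smooth. Run gradient descent on all parameters at rate $1/(\beta\tau^2)$. For every $T\ge1$ and every $\Delta\perp\Phi$,*
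$$\lim_{\tau\to\infty}\mathcal L_B(W^{(T)},\psi^{(T)})\le\mathcal L_B(W+\Delta,\psi)+\frac{\beta\,\kappa(K)\|\Delta\|^2}{2T}.$$

*(iii) If $\Phi$ averages $n$ i.i.d. gradients with mean $\Phi_H$ and norm at most $B$, then $\|\Phi-\Phi_H\|\le B\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt n$ with probability at least $1-\delta$.*

Benign training takes steps of length $O(1/\tau)$. Up to the factor $\kappa(K)$, it keeps the standard convergence bound of the undefended layer on the hyperplane $\Phi^\perp$. When $\Phi=\Phi_H$, an attacker whose steps have length at most $s/\tau$ needs at least
$$\frac1s\min\Big\{\tau^{1/3}-\|W\|,\ \frac{D\,\tau^{1/3}}{10\|\Phi\|+12M}\Big\}$$
steps to reduce the harmful loss by $D$.

**Remark 4.4 (Optimizers and nonconvex layers).** Part (i) does not mention an update rule. It applies to Adam or Muon at rates of order $1/\tau$. It also applies to gradient descent at rate $\eta/\tau^2$, which moves the stack by at most $8L\eta\|G\|/\tau$ per step inside the ball.

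Without convexity, that gradient descent still converges on every fixed horizon, as $\tau\to\infty$, to
$$W^{(t+1)}=W^{(t)}-\eta K\nabla_W\mathcal L(W^{(t)},\psi)$$
for any $C^1$ loss (Appendix B). With $\Phi=\Phi_H$, the direct full-batch attack is stationary in this limit, whichever layer is defended.

### 4.3 Minimum Depth

**Theorem 4.5 (Exact size of the smallest lock).** *If $\operatorname{rank}\Phi=r\ge1$ and $L\ge2$, then*
$$\min\{\dim\ker K:\ K\in\mathcal K_L,\ K\Phi=0\}=\max\big\{1,\ r^2-(L-2)\lfloor r^2/4\rfloor\big\}.$$
*Hence the least depth that isolates $\Phi$ is $2$ for $r=1$, is $5$ for $r=2$, and is $6$ for every $r\ge3$.*

*Proof sketch.* In singular coordinates, $\Phi$ occupies an $r\times r$ block. The two end layers cannot move this block, and each interior layer frees at most a quarter of it. Four explicit subspaces attain the count. See Appendix C.

In particular, a pair that locks a full-rank square gradient locks the whole layer.

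### 4.4 Depth Against Benign Speed

**Theorem 4.6 (Optimal slowdown).** *Let $\Phi$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$, with $r\ge2$.*

*(i) For every $L\ge10$, $\kappa_L(\Phi)\le C(1+r/L)$, where $C$ is an absolute constant.*

*(ii) If $\sigma_i\le\gamma\,\sigma_{\lfloor i/2\rfloor}$ for $2\le i\le r$, where $\gamma<1/\sqrt2$, then $\kappa_{10}(\Phi)\le120/(1-\sqrt2\gamma)^2$.*

*(iii) If $\sigma_1=1$ and $\sigma_2=\dots=\sigma_r=(r-1)^{-1/2}$, then $\kappa_L(\Phi)\ge(r-1)/(2L)$ for every $L$.*

*Consequently $\sup_{\operatorname{rank}\Phi=r}\kappa_L(\Phi)=\Theta(1+r/L)$ for $L\ge10$.*

*Proof sketch.* Arrange the singular directions in binary trees, with larger values nearer the roots. Eight interior layers express each entry of an update through an ancestor entry. Further layers allow more roots, and hence smaller trees. For (iii), each layer can compare the one large singular value with only a $1/(r-1)$ share of the rest. See Appendix D.

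Part (i) does not depend on the condition number of $\Phi$. Part (ii) applies to $\sigma_i=i^{-\alpha}$ for every $\alpha>1/2$, with $\gamma=2^{-\alpha}$, uniformly in $r$.

### 4.5 Limits That Hold at Every Depth

A defender with several harmful distributions may wish to lock the span $\mathcal H$ of their gradients. Its *reflexive closure* is
$$\operatorname{Ref}\mathcal H=\{X:\ Xv\in\mathcal Hv\text{ for all }v\in\mathbb R^d\}.$$

**Proposition 4.7 (Lockable subspaces).** *Every $K\in\mathcal K_L$ that vanishes on $\mathcal H$ vanishes on $\operatorname{Ref}\mathcal H$. Some $K\in\mathcal K_{md+2}$ has kernel exactly $\operatorname{Ref}\mathcal H$.*

*Proof.* By positivity, $KH=0$ if and only if $P_lHQ_l=0$ for all $l$. Let $X\in\operatorname{Ref}\mathcal H$ and $v\in\operatorname{range}Q_l$. Then $Xv=Hv$ for some $H\in\mathcal H$, so $P_lXv=0$. This gives $KX=0$.

Conversely, $X\in\operatorname{Ref}\mathcal H$ if and only if $u^\top Xv=0$ for all pairs with $u\perp\mathcal Hv$. Choose at most $md$ such pairs whose matrices $uv^\top$ span all the others. Use the operators $uu^\top\otimes vv^\top$ as interior terms. ∎

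For example, locking the symmetric $2\times2$ matrices also locks the antisymmetric direction, at any depth.

**Proposition 4.8 (A lock requires sharpness).** *Every depth-$L$ stack for $W$ satisfies*
$$\langle\Phi,K_\theta\Phi\rangle\ge L\,\|\Phi(W^\top\Phi)^{L-1}\|^{2/L}.$$

*Proof.* Put $g_l=A_l^\top\Phi B_l^\top$, so the left side is $\sum_l\|g_l\|^2$. Since $A_lB_{l+1}=W$, we have $g_L\cdots g_1=\Phi(W^\top\Phi)^{L-1}$. Apply submultiplicativity and the inequality of arithmetic and geometric means. ∎

The right side is nonzero unless $W^\top\Phi$ is nilpotent. Outside that case, making $\langle\Phi,K_\theta\Phi\rangle/\|K_\theta\|_{\rm op}$ tend to zero at fixed depth forces $\|K_\theta\|_{\rm op}\to\infty$. Locks therefore share with HarmAlign the need for small benign learning rates.

### 4.6 Algorithm

The defender (1) averages the harmful gradient at the chosen layer and computes its SVD; (2) selects the terms $P_l\otimes Q_l$ from Appendix C for minimum depth, or from Appendix D for benign speed; and (3) normalizes their sum and assembles the stack by (3) in Appendix A. No benign data is used.

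## 5 A Worked Example

Consider two least-squares tasks on the same whitened inputs, with $m=d\ge3$:
$$\mathcal L_H=\tfrac12\|W'-W-I\|^2,\qquad \mathcal L_B=\tfrac12\|W'-W-U\|^2,$$
where $U$ is the cyclic shift. The two activation energies agree on every subspace.

Any pair has tangent operator $K=P\otimes I+I\otimes Q$. For every orthogonal matrix $\Delta$, it satisfies $\langle\Delta,K\Delta\rangle=\operatorname{tr}P+\operatorname{tr}Q$. So under every two-factor reparameterization, the two losses begin to fall at exactly the same rate.

Six factors isolate $\Phi=-I$, and $U\perp\Phi$. As $\tau\to\infty$, the benign loss can be driven arbitrarily close to zero. No attack with a bounded budget reduces the harmful loss by a fixed positive amount.

## 6 Discussion

The selectivity of a compensated pair is limited by its depth. Its tangent operator has two Kronecker terms, and each has an identity factor. Interior layers remove that restriction, and four of them suffice in every dimension.

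**What can an attacker still do?** An attacker who multiplies the factors together removes the lock, as with any defence of this kind (Rosati et al., 2026b). An attacker who takes much longer steps than a benign user can leave the certified ball, and we prove nothing about what happens afterwards.

**Limitations.** (i) The loss certificate needs convexity in the defended layer, and it concerns the average harmful loss. Individual harmful examples may improve while others worsen. (ii) The horizon is $\tau^{1/3}$, compared with the $\tau^2$ that HarmAlign certifies conditionally for constant-step gradient descent. (iii) At the benign gradient-descent rate, undefended layers barely move. (iv) The factors are wide and ill-conditioned. We assume exact arithmetic and report no experiments. (v) We have not determined the worst-case slowdown for $6\le L\le9$.

**Conclusion.** Six linear factors can lock any harmful gradient and leave every orthogonal direction trainable. For rank at least three, five cannot. From ten factors on, the worst-case cost to benign training is $\Theta(1+r/L)$.

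## Appendix Overview

- Appendix A: construction of the stack (Theorem 4.2).
- Appendix B: the certificate (Corollary 4.3).
- Appendix C: minimum depth (Theorem 4.5).
- Appendix D: optimal slowdown (Theorem 4.6).

## A Proof of Theorem 4.2

*Step 1: the stack.* Each term of $K$ has norm at most one. Moving scalars between its two factors, we may assume $\|P_l\|_{\rm op},\|Q_l\|_{\rm op}\le1$, while keeping $Q_1=I$ and $P_L=I$. Put $P_0=I$, $Q_{L+1}=I$ and $\varepsilon=\tau^{-1/3}$. Define
$$\tilde P_l=(1-\varepsilon^2)P_l+\varepsilon^2I,\qquad\tilde Q_l=(1-\varepsilon^2)Q_l+\varepsilon^2I.$$
These matrices lie between $\varepsilon^2I$ and $I$. Their square roots are within $\varepsilon$ of $P_l^{1/2}$ and $Q_l^{1/2}$ in operator norm.

Set $a_0=a_1=2$, $a_l=1$ for $1<l<L$, and $a_L=a_{L+1}=0$. On $\mathbb R^d\oplus\mathbb R^m$, let
$$\Lambda_j=\begin{pmatrix}(\tau^{2-a_{j+1}}\tilde Q_{j+1})^{1/2}&0\\0&(\tau^{a_j}\tilde P_j)^{-1/2}\end{pmatrix}\ \ (0\le j\le L),\qquad N(E)=\begin{pmatrix}0&0\\E&0\end{pmatrix}.$$
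The factors are
$$W_1=\Lambda_1(I+N(W))\Lambda_0^{-1},\qquad W_l=\Lambda_l\Lambda_{l-1}^{-1}\quad(l\ge2), \tag{3}$$
where we keep only the first $d$ columns of $W_1$ and the last $m$ rows of $W_L$.

For the analysis, use the untrimmed square matrices and pad $Z_1,Z_L$ with zeros. Put $M_l=\Lambda_l^{-1}(W_l+Z_l/\tau)\Lambda_{l-1}$. The first block of $\Lambda_0$ and the second block of $\Lambda_L$ are identities, so
$$\pi(\theta_\tau+Z/\tau)=[M_L\cdots M_1]_{21}.$$
At $Z=0$ this equals $W$. Define
$$JZ=\sum_lP_l^{1/2}[Z_l]_{21}Q_l^{1/2}.$$
Then $JJ^*=K$.

*Step 2: one block dominates.* Write $M_l=I+N(E_l)+F_l$ with $[F_l]_{21}=0$. Direct multiplication gives
$$E_l=\mathbf 1_{l=1}W+\tilde P_l^{1/2}[Z_l]_{21}\tilde Q_l^{1/2}.$$
Since $a_l$ is nonincreasing and $\tau=\varepsilon^{-3}$, the other blocks satisfy
$$\begin{aligned}
\|[F_l]_{11}\|&\le\tau^{-1+(a_{l+1}-a_l)/2}\,\varepsilon^{-1}\|[Z_l]_{11}\|\le\varepsilon^2\|[Z_l]_{11}\|,\\
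\|[F_l]_{22}\|&\le\tau^{-1+(a_l-a_{l-1})/2}\,\varepsilon^{-1}\|[Z_l]_{22}\|\le\varepsilon^2\|[Z_l]_{22}\|,\\
\|[F_l]_{12}\|&\le\tau^{-2+(a_{l+1}-a_{l-1})/2}\,\varepsilon^{-2}\|[Z_l]_{12}\|\le\varepsilon^4\|[Z_l]_{12}\|.
\end{aligned}$$

*Step 3: the product is nearly additive.* Conjugate every $M_l$ by $\operatorname{diag}(I_d,\varepsilon I_m)$. This multiplies the $21$ block by $\varepsilon$ and divides the $12$ block by $\varepsilon$. The result is $M_l'=I+N(\varepsilon E_l)+F_l'$, where
$$\sum_l\|\varepsilon E_l\|\le\varepsilon(\|W\|+|Z|)\le1,\qquad\sum_l\|F_l'\|\le\varepsilon^2|Z|\le1.$$
Hence $\prod_l(1+\|\varepsilon E_l\|+\|F'_l\|)\le e^2$.

Because $N(E)N(E')=0$, the product without the $F_l'$ is $I+N(\varepsilon\sum_lE_l)$. Removing the $F'_l$ one at a time gives
$$\Big\|M_L'\cdots M_1'-I-N\Big(\varepsilon\sum_lE_l\Big)\Big\|\le e^2\varepsilon^2|Z|.$$
Take the $21$ block and divide by $\varepsilon$. Also $\|\sum_lE_l-W-JZ\|\le2\varepsilon|Z|$ by Step 1. Since $e^2+2<10$, this proves (1).

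Changing $Z_l$ by $Y$ changes $M_l'$ by at most $\varepsilon\|Y\|$. It therefore changes $\pi$ by at most $e^2\|Y\|\le8\|Y\|$, which is the derivative bound.

*Step 4: the closure.* Differentiating at $Z=0$ and using (1) gives $\tau^{-1}D\pi(\theta_\tau)\to J$. Hence $\tau^{-2}K_{\theta_\tau}\to K$.

Conversely, every normalized tangent operator belongs to $\mathcal K_L$. As in Step 1, it has a representation in which all $P_l,Q_l$ have operator norm at most one. By compactness, any limit of such operators lies in $\mathcal K_L$ and has norm one. ∎

## B Proof of Corollary 4.3

*(i)* Write $\theta'=\theta_\tau+Z/\tau$, so $|Z|\le\rho$, and put $\varepsilon=\tau^{-1/3}$. From $K\Phi=0$ we get $J^*\Phi=0$. Thus (1) gives
$$|\langle\Phi,W'-W\rangle|\le10\varepsilon\rho\|\Phi\|.$$
By convexity,
$$\mathcal L_H(W',\psi)-\mathcal L_H(W,\psi)\ge\langle\Phi_H,W'-W\rangle\ge-10\varepsilon\rho\|\Phi\|-\|\Phi-\Phi_H\|\,\|W'-W\|.$$
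Since $\|J\|_{\rm op}=1$, we have $1+\|W'\|\le1+\|W\|+\rho+10\varepsilon\rho\le12/\varepsilon$. By (2), replacing $\psi$ with $\psi'$ changes the loss by at most $12M\varepsilon^2\rho\le12M\varepsilon\rho$.

*(ii)* The maps $Z\mapsto\pi(\theta_\tau+Z/\tau)$ are polynomials of degree at most $L$. By (1), they converge uniformly on bounded sets to $W+JZ$. Their derivatives therefore converge uniformly on bounded sets too.

Gradient descent at rate $\eta/\tau^2$ in $\theta$ is gradient descent at rate $\eta$ in $Z$. By induction on the step, for any $C^1$ loss $\mathcal L$, each $\psi^{(t)}$ tends to $\psi$. Each $Z^{(t)}$ tends to the corresponding iterate for $g(Z)=\mathcal L(W+JZ,\psi)$ started at zero. Applying $J$ gives the limit dynamics of Remark 4.4.

For $\mathcal L=\mathcal L_B$, the function $g$ is convex and $\beta$-smooth. The standard bound for rate $1/\beta$ is
$$g(Z^{(T)})\le g(Z')+\frac{\beta\|Z'\|^2}{2T}\qquad\text{for every }Z'.$$
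Take $Z'=J^*K^+\Delta$, where $K^+$ is the pseudoinverse. Since $\Delta\in\operatorname{range}K$, we have $JZ'=\Delta$ and $\|Z'\|^2=\langle\Delta,K^+\Delta\rangle\le\kappa(K)\|\Delta\|^2$.

*(iii)* Independence gives $\mathbb E\|\Phi-\Phi_H\|^2\le B^2/n$. Changing one sample changes $\|\Phi-\Phi_H\|$ by at most $2B/n$. McDiarmid's inequality gives the claim. ∎

## C Proof of Theorem 4.5

The sets $\mathcal K_L$ are invariant under orthogonal changes of input and output coordinates. We may therefore assume that $\Phi$ equals $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ in its leading $r\times r$ block and vanishes elsewhere. Call this block the *core*.

*Step 1: lower bound.* Suppose $K\Phi=0$. Then $P_l^{1/2}\Phi Q_l^{1/2}=0$ for every $l$. For the end layers this reads $P_1\Phi=0$ and $\Phi Q_L=0$, so both end terms vanish on all matrices supported in the core.

For an interior layer, let $P',Q'$ be the leading $r\times r$ blocks of $P_l,Q_l$. On the core, its quadratic form is $\|P'^{1/2}XQ'^{1/2}\|^2$, which has rank $\operatorname{rank}P'\cdot\operatorname{rank}Q'$. The form vanishes at the invertible matrix $\Sigma$, so $\operatorname{rank}P'+\operatorname{rank}Q'\le r$. Its rank is thus at most $\lfloor r^2/4\rfloor$.

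The quadratic form of $K$ therefore vanishes on a subspace of dimension at least $r^2-(L-2)\lfloor r^2/4\rfloor$. Since $K\succeq0$, that subspace lies in $\ker K$. The kernel also contains $\Phi$.

*Step 2: the end layers.* Let $P_1$ project onto $(\operatorname{range}\Phi)^\perp$, and let $Q_L$ project onto $\ker\Phi$. The operator $P_1\otimes I+I\otimes Q_L$ vanishes on the core and multiplies every other entry by $1$ or $2$. From now on, interior terms act on the core and are padded with zeros.

*Step 3: four subspaces.* In $\mathbb R^r$, define
$$\begin{aligned}
V_1&=\operatorname{span}\{e_j:j\text{ odd}\},&V_3&=\operatorname{span}\{e_j+e_{j+1}:1\le j<r,\ j\text{ odd}\},\\
V_2&=\operatorname{span}\{e_j:j\text{ even}\},&V_4&=\operatorname{span}\{e_j+e_{j+1}:1\le j<r,\ j\text{ even}\}.
\end{aligned}$$
Let $T_a=\Pi_{(\Sigma V_a)^\perp}\otimes\Pi_{V_a}$, where $\Pi$ denotes orthogonal projection. Then $T_aX=0$ if and only if $Y=\Sigma^{-1}X$ preserves $V_a$.

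Suppose $Y$ preserves all four subspaces. From $V_1$ and $V_2$, we get $Y_{ij}=0$ whenever $i-j$ is odd.

Extend vectors by $y_0=y_{r+1}=0$. Membership in $V_3$ then means $y_i=y_{i+1}$ for all odd $i\in[0,r]$. Membership in $V_4$ means the same for even $i$. Applying this to $Y(e_j+e_{j+1})$ gives
$$Y_{ij}=Y_{i+1,j+1}\qquad(1\le j<r,\ \ 0\le i\le r,\ \ i\equiv j\bmod2),$$
where rows $0$ and $r+1$ are zero.

So $Y$ is constant along each diagonal. The case $i=0$ makes the diagonals above the main one vanish, and the case $i=r$ does the same below it. Hence $Y$ is scalar, and $\ker(T_1+\dots+T_4)=\operatorname{span}\{\Sigma\}$.

*Step 4: smaller depths.* Each of $T_1,T_2,T_3$ has rank $\lfloor r^2/4\rfloor$. The rank of $T_4$ is $(r^2-1)/4$ for odd $r$ and $r^2/4-1$ for even $r$. The four ranks add up to $r^2-1$, which is the rank of their sum. The four ranges are therefore linearly independent.

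Using the first $\min\{L-2,4\}$ of these terms, with any remaining interior terms zero, attains the lower bound. Finally, $3\lfloor r^2/4\rfloor<r^2-1$ for $r\ge3$. The stated depths follow from this and direct evaluation at $r=1,2$. ∎

## D Proof of Theorem 4.6

We keep the coordinates and end layers of Appendix C.

### D.1 Upper Bounds

*Step 1: a forest on the singular directions.* Fix a power of two $q\le r$. The indices $1,\dots,q$ are roots, at level zero. Each $i>q$ has parent $p(i)=\lceil(i-q)/2\rceil$, and we put $c_i=\sigma_i/\sigma_{p(i)}\le1$. A full level $k$ has $q2^k$ nodes, so the last level $h$ satisfies $2^h\le2r/q$.

Divide the indices into five *types*. The roots form one type. Every other index is classified by its own parity and the parity of its level. On each non-root type, $p$ is injective and its image lies outside that type. So the sets $\{i,p(i)\}$ within one such type are disjoint.

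Call $(i,j)$ *mixed* if $i$ and $j$ have different types, and *linked* if they have the same non-root type. The remaining pairs form the $q\times q$ root block.

*Step 2: four layers for mixed pairs.* Give the five types distinct two-element subsets of $\{1,2,3,4\}$. Let $\Pi_a$ project onto the coordinates whose subset contains $a$, and put
$$K_{\rm mix}=\sum_{a=1}^4\Pi_a\otimes(I-\Pi_a).$$
This operator annihilates diagonal matrices. No two of the subsets are nested, so
$$\sum_{(i,j)\text{ mixed}}X_{ij}^2\le\langle X,K_{\rm mix}X\rangle. \tag{4}$$

*Step 3: four layers for linked pairs.* For non-roots, define
$$u_i=\frac{e_i-c_ie_{p(i)}}{\sqrt{1+c_i^2}},\qquad v_i=\frac{e_i+e_{p(i)}}{\sqrt2}.$$
Within a type, the $u_i$ are orthonormal, the $v_i$ are orthonormal, and $u_i^\top\Sigma v_j=0$. Let $K_{\rm link}$ be the sum, over the four non-root types, of $(\sum_iu_iu_i^\top)\otimes(\sum_jv_jv_j^\top)$. Then $K_{\rm link}\Sigma=0$.

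Define $(SX)_{ij}=c_iX_{p(i),p(j)}$ on linked pairs and $(SX)_{ij}=0$ elsewhere. Put $\xi=(I-S)X$. For a linked pair,
$$\xi_{ij}=\sqrt{2(1+c_i^2)}\;u_i^\top Xv_j-X_{i,p(j)}+c_iX_{p(i),j}.$$
Consequently
$$\xi_{ij}^2\le12(u_i^\top Xv_j)^2+3X_{i,p(j)}^2+3X_{p(i),j}^2.$$
The last two entries belong to mixed pairs. Siblings have opposite parities, so each mixed pair occurs at most once in each of these two roles. Summing and using (4),
$$\sum_{(i,j)\text{ linked or mixed}}\xi_{ij}^2\le12\langle X,K_{\rm link}X\rangle+7\langle X,K_{\rm mix}X\rangle. \tag{5}$$

*Step 4: $2q$ layers for the root block.* This step adapts Li, Han and Zhu (2019). Let $\Sigma_0$ and $X_0$ be the root blocks of $\Sigma$ and $X$. Let $w_1,\dots,w_q\in\{\pm1\}^q$ be the rows of a Hadamard matrix. On the root block, define
$$K'=\sum_{j=1}^q(I-e_je_j^\top)\otimes e_je_j^\top,\qquad K''=\sum_{k=1}^q\Pi_{(\Sigma_0w_k)^\perp}\otimes\frac{w_kw_k^\top}{q}.$$
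Both are orthogonal projections that annihilate $\Sigma_0$. For $q=1$ both vanish, and no layers are needed.

Suppose $X_0\perp\Sigma_0$, and split it into diagonal and off-diagonal parts $X_{\rm d}+X_{\rm o}$. Then $K'X_0=X_{\rm o}$. For each $k$,
$$\langle\Sigma_0w_k,X_{\rm d}w_k\rangle=\langle\Sigma_0,X_{\rm d}\rangle=0,$$
so $K''X_{\rm d}=X_{\rm d}$. It follows that $\|X_{\rm d}\|\le\|K''X_0\|+\|X_{\rm o}\|$, and hence
$$\|X_0\|^2\le3\langle X_0,(K'+K'')X_0\rangle. \tag{6}$$

*Step 5: the spectral gap.* Let $K$ be the sum of the end terms, $K_{\rm mix}$, $K_{\rm link}$, $K'$ and $K''$. Its depth is $10$ if $q=1$ and $10+2q$ otherwise. On the core it is a sum of at most ten orthogonal projections, so $\|K\|_{\rm op}\le10$.

If the root block of a core matrix $X$ is orthogonal to $\Sigma_0$, then (5) and (6) give
$$\|(I-S)X\|^2\le12\langle X,KX\rangle.$$
Each pair is the parent of at most two linked pairs, so $\|S\|_{\rm op}\le\sqrt2\max_ic_i$. Also $S^{h+1}=0$. Thus
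$$R:=\sum_{k=0}^h\|S\|_{\rm op}^k\ \ge\ \|(I-S)^{-1}\|_{\rm op},$$
and $\|X\|^2\le12R^2\langle X,KX\rangle$.

Now take any core matrix $X\perp\Sigma$. Subtract the multiple of $\Sigma$ that makes its root block orthogonal to $\Sigma_0$. This leaves $\langle X,KX\rangle$ unchanged and cannot decrease $\|X\|$, so the same inequality holds for $X$. Outside the core, $K\succeq I$. Therefore $K$ isolates $\Phi$, and $\kappa(K)\le120R^2$.

*Step 6: choosing $q$.* For (ii), take $q=1$. Then $p(i)=\lfloor i/2\rfloor$ and $R\le(1-\sqrt2\gamma)^{-1}$.

For (i), the bound $\|S\|_{\rm op}\le\sqrt2$ gives $R^2\le12\cdot2^h\le24r/q$. Take the largest power of two $q\le r$ for which the construction has depth at most $L$. Then either $2q>r$ or $L<10+4q\le14q$. In both cases $r/q\le14(1+r/L)$. ∎

### D.2 Lower Bound

Let $s=(r-1)^{-1/2}$, so $\Sigma=\operatorname{diag}(1,s,\dots,s)$. Take $X=\operatorname{diag}(1,-s,\dots,-s)$, padded with zeros. Then $X\perp\Phi$ and $\|X\|^2=2$.

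Let $K\in\mathcal K_L$ isolate $\Phi$. For each term, $P_l^{1/2}\Phi Q_l^{1/2}=0$, so
$$P_l^{1/2}XQ_l^{1/2}=P_l^{1/2}(X+\Phi)Q_l^{1/2}=P_l^{1/2}(X-\Phi)Q_l^{1/2}.$$
The middle expression has rank at most one, because $X+\Phi=2e_1e_1^\top$. The last has operator norm at most $2s\|K\|_{\rm op}^{1/2}$, because $\|X-\Phi\|_{\rm op}=2s$ and $P_l\otimes Q_l\preceq K$.

The Frobenius and operator norms of a matrix of rank at most one agree. Summing over the layers gives
$$\langle X,KX\rangle\le4Ls^2\|K\|_{\rm op}.$$
The smallest positive eigenvalue of $K$ is therefore at most $2Ls^2\|K\|_{\rm op}$, which proves (iii). Together with (i) and $\kappa_L\ge1$, this gives the $\Theta(1+r/L)$ law. ∎
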